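# Minimax Rates for the Tumor Growth Function over All Screening Protocols with Interval-Censored Onset

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The mean size of a tumor as a function of time since onset must be estimated from visits that only bracket the onset. We determine the minimax integrated absolute error, up to universal constants, when each of $n$ subjects receives at most $K$ visits and $M$ size measurements, scheduled in any adaptive way. Sizes are bounded and independent of the onset time, which has an arbitrary distribution on a known bounded interval. With one, two and three visits the error has order $1/\log n$, $n^{-1/5}$ and $n^{-1/4}$, respectively. If only one size is measured, or if sizes may carry measurement error, no fixed number of visits improves on $n^{-1/4}$. If nondecreasing trajectories are measured exactly, four visits with two measurements give $n^{-1/3}$, and no fixed number does better. When $M=K$, root-$n$ accuracy requires of order $n^{1/2}$ visits with measurement error and $n^{1/4}$ without it.

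*Some key words:* adaptive design; doubly censored data; interval censoring; minimax lower bound; repeated measurements; tumor growth.

## 1. INTRODUCTION

In screening programs and animal experiments, a tumor is known only to have started between the last negative visit and the first positive one. Cheng, Zhang & Lu (2013), referred to below as CZL, proposed a nonparametric least-squares estimator of the mean growth function from this interval and one size measurement. They proved consistency in a metric that depends on the visit times. Their simulations suggested a rate of convergence possibly well below $n^{1/3}$. They also left open how to gain efficiency from the correlation between repeated measurements. Zhang, Cheng & Tu (2016) developed a related isotonic estimator.

When the time origin is known, rates are well understood. A distribution function is estimated at rate $n^{1/3}$ from current status data (Groeneboom & Wellner, 1992). A second inspection that can fall close to the first improves this to $(n\log n)^{1/3}$ (Birgé, 1999; Groeneboom & Ketelaars, 2011). Cai & Yuan (2011) determined how the rate for a smooth mean curve depends on the number of measurements. With a censored origin, the closest literature concerns incubation times (De Gruttola & Lagakos, 1989; van der Laan, Bickel & Jewell, 1997). Groeneboom (2023) obtains root-$n$ limits for finitely many daily averages when infection is uniform on the exposure interval. The results we know for a censored origin take the observation scheme as given.

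Here we ask how far the method of CZL can be improved when both the estimator and the visit schedule are free. We prove matching upper and lower bounds for every sample size, number of visits and number of measurements. With the single measurement of CZL and any fixed number of visits, no method has worst-case error of smaller order than $n^{-1/4}$. With repeated measurements, dependence within a subject can be ignored at no cost in rate if measurement error is allowed. If nondecreasing trajectories are measured exactly, the same dependence raises the exponent from $1/4$ to $1/3$.

Several tools are borrowed. The protocols use systematic sampling with a random start (Gundersen & Jensen, 1987), multilevel differences (Giles, 2008) and moment matching (Kong & Valiant, 2017). The lower bounds use Assouad's method (Tsybakov, 2009) in the interactive form familiar from communication-constrained estimation (Acharya et al., 2020). One logarithmic term comes from a trigonometric family like that of Liu, Chang & Hu (2026) for private estimation. The main new step concerns trajectories with a single jump. A subject's record is then a rectangle in the plane of onset time and jump time, and its information about local features of the curve sits at the four corners.

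Section 2 describes the protocols and estimators, Section 3 states the rates, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2. SCREENING PROTOCOLS AND ESTIMATION METHODS

### 2·1. *The observation scheme*

Let $T\in(0,1]$ be the onset time and $Y(u)\in[0,1]$ the size at time $u\ge0$ after onset. The target is $G(u)=EY(u)$ on $[0,1]$, and $\|\cdot\|_p$ denotes the norm of $L_p[0,1]$.

A visit at time $t>0$ reveals whether $T\le t$. If so, the size $Y(t-T)$ may be measured at that visit. A $(K,M)$-*protocol* gives each of $n$ subjects at most $K$ visits at increasing times, with at most $M\le K$ measurements. Every decision may depend on a random seed and on all that has been recorded so far on all subjects. The data of CZL arise when $M=1$.

The four protocols below treat subjects independently. We write $\bar G_N$ for the step function obtained by averaging $G$ over each cell $[i/N,(i+1)/N)$.

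### 2·2. *One or two visits*

**Protocol 1** ($K=1$). Visit at a standard exponential time $O$. Let $Z$ be the recorded size, with $Z=0$ if there is no tumor. For $s=1,\dots,N=\lceil(\log n)/10\rceil$, let $\hat A_s$ and $\hat B_s$ be the sample means of $e^{-(s-1)O}Z$ and $e^{-(s-1)O}1\{T\le O\}$. Put $\mu_s(H)=s\int_0^\infty e^{-su}H(u)\,du$. Choose $\hat G$ to minimise
$$\max_{s\le N}|\hat A_s-\hat B_s\mu_s(H)|$$
to within $n^{-1/2}$, over a countable dense set of nondecreasing functions $H:[0,\infty)\to[0,1]$.

**Protocol 2** ($K=2$). Let $N=\lceil n^{1/5}\rceil$. Draw $i$ uniformly from $\{1,\dots,N\}$ and $L$ uniformly from $(-1,1)$. Visit at $L$ and $R=L+i/N$, omitting nonpositive times, and measure at $R$ if $L<T\le R$. Let $\hat\Gamma_i$ be $2N/n$ times the sum of the sizes recorded with index $i$, and let $\hat\Gamma_0=0$. Set $\hat G=N(\hat\Gamma_{i+1}-\hat\Gamma_i)$ on $[i/N,(i+1)/N)$.

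### 2·3. *Three or more visits*

To *screen with $k$ windows of width $h\le1/k$*, draw $W$ uniformly from $[0,1/k)$ and form the windows $(W+i/k-h,\,W+i/k]$, $i\in\mathbb Z$. Visit at their endpoints in $(0,1]$ until the first positive result. This takes at most $2k$ visits and determines whether $T$ lies in a window. If it does, the subject is *captured*, and $R$ denotes the right endpoint of that window.

Given $(T,Y)$, the distance from $T$ to the next point of $W+\mathbb Z/k$ is uniform on $[0,1/k)$. Therefore, whatever the onset distribution,
$$P(\text{captured}\mid T,Y)=kh,\qquad R-T\mid(T,Y,\text{captured})\ \sim\ \text{Uniform}[0,h). \tag{1}$$

**Protocol 3** ($K\ge3$). Put
$$k=\lfloor K/3\rfloor,\qquad m=\min(k,M),\qquad N=\lceil\min\{(nkm)^{1/4},(nm)^{1/3}\}\rceil .$$
Screen with $\min(k,N)$ windows of width $1/N$. Select $\min(m,N)$ of the indices $0,\dots,N-1$ at random, and measure a captured subject at $R+i/N$ for each selected $i$. On $[i/N,(i+1)/N)$, let $\hat G$ be the sum of the sizes with index $i$ divided by $npq$, where $p=\min(1,k/N)$ and $q=\min(1,m/N)$.

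This estimator pools the measurements without regard to which subject gave them. The next one uses differences within subjects.

**Protocol 4** ($K\ge4$, $M\ge2$). Put $k=\lfloor K/4\rfloor$ and $m=\min(k,\lfloor M/2\rfloor)$. Let $2^{j_*}$ be the least power of two not below $\min\{(nkm)^{1/3},n^{1/2}\}$. Assign each subject to a level $j\in\{0,\dots,j_*\}$ with probability $\omega_j$ proportional to $v_j^{1/2}$, where
$$h_j=2^{-j},\qquad v_j=h_j+\frac1m+\frac1{kmh_j}.$$

1. At level $0$, screen with one window of width $1$ and measure at $R$. Let $\hat d_0$ be the sum of these sizes divided by $n\omega_0$.
2. At level $j\ge1$, screen with $\min(k,2^j)$ windows of width $h_j$. Select $\min(m,2^{j-1})$ of the indices $0,\dots,2^{j-1}-1$ at random. For each selected $i$, measure a captured subject at $R+2ih_j$ and at $R+(2i+1)h_j$.
3. Let $\hat d_{ji}$ be the sum of the increments between these two times, divided by $n\omega_jp_jq_j$, where $p_j=\min(1,kh_j)$ and $q_j=\min(1,2mh_j)$.

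Let $\chi_{ji}$ equal $-1$ on $[2ih_j,(2i+1)h_j)$, $+1$ on $[(2i+1)h_j,(2i+2)h_j)$ and $0$ elsewhere. The estimator is
$$\hat G=\hat d_0+\tfrac12\sum_{j=1}^{j_*}\sum_i\hat d_{ji}\chi_{ji}.$$

## 3. MINIMAX RATES OF CONVERGENCE

Subjects are independent and identically distributed. We use the following conditions.

*Condition A.* The onset time lies in $(0,1]$. Its distribution is unknown and otherwise arbitrary.

*Condition B.* The process $Y$ is jointly measurable, takes values in $[0,1]$, is independent of $T$, and has a nondecreasing mean $G$. A size recorded at time $t$ lies in $[0,1]$ and has conditional mean $Y(t-T)$ given $(T,Y)$ and the past.

*Condition C.* The trajectories of $Y$ are nondecreasing and sizes are recorded exactly.

Define
$$\mathcal R(n,K,M)=\inf\ \sup\ E\|\hat G-G\|_1 ,$$
where the infimum is over all $(K,M)$-protocols and estimators, and the supremum is over all models satisfying Conditions A and B. Define $\mathcal R^*(n,K,M)$ in the same way with Condition C added. We use this loss because the metric of CZL changes with the protocol. Throughout, $c$ and $C$ are positive universal constants that may vary, and $a\asymp b$ means $cb\le a\le Cb$.

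**THEOREM 1.** *For all $n\ge2$ and $1\le M\le K$,*
$$\mathcal R(n,K,M)\asymp\begin{cases}1/\log n,&K=1,\\ n^{-1/5},&K=2,\\ (nKM)^{-1/4}+(nM)^{-1/3}+n^{-1/2},&K\ge3.\end{cases}$$
*These orders are attained by Protocols 1, 2 and 3, respectively.*

**THEOREM 2.** *Let $n\ge2$ and $1\le M\le K$. If $K\le3$ or $M=1$, then $\mathcal R^*(n,K,M)\asymp\mathcal R(n,K,M)$. If $K\ge4$ and $M\ge2$, then*
$$\mathcal R^*(n,K,M)\asymp(nKM)^{-1/3}+n^{-1/2}+(nM)^{-1/2}\log n,$$
*and this order is attained by Protocol 4.*

When every visit may include a measurement, so that $M=K$, the theorems reduce to Table 1.

Table 1: Order of the minimax error when $M=K$

| Visits per subject | $1$ | $2$ | $3$ | $K\ge4$ |
|---|---|---|---|---|
| Conditions A, B | $1/\log n$ | $n^{-1/5}$ | $n^{-1/4}$ | $(nK^2)^{-1/4}+n^{-1/2}$ |
| Conditions A, B, C | $1/\log n$ | $n^{-1/5}$ | $n^{-1/4}$ | $(nK^2)^{-1/3}+n^{-1/2}$ |

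*Remark.* The upper bounds for $K\ge2$ do not use the independence of $T$ and $Y$. All the lower bounds hold with the onset distribution known. For $K\ge3$ in Theorem 1 and $K\ge4$ in Theorem 2, that distribution is uniform. The other cases use the density $6t(1-t)$ or, for $K=1$, a bounded density depending on $n$. We do not claim these other lower bounds for onset densities bounded away from zero on all of $(0,1]$, since time zero then serves as a free negative visit.

Protocols 3 and 4 place visits close together. CZL assume instead that the interval containing the onset is longer than a constant $\mu_0$. This restriction has a polynomial cost.

**COROLLARY 1.** *Let $T$ be uniform on $(0,1]$ and let $0<\mu_0<1$. Consider any protocol with $M=1$, and any $K$, under which the visits always locate $T$ in a subinterval of $(0,1]$ of length greater than $\mu_0$. Then every estimator has worst-case risk at least $c(\mu_0^2/n)^{1/5}$ under Conditions B and C.*

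## 4. DISCUSSION

CZL suspected that their estimator converges more slowly than $n^{1/3}$. In worst-case integrated error this is true of every estimator. Corollary 1 caps the rate at $n^{1/5}$ under their conditions, and Theorem 1 caps it at $n^{1/4}$ for any protocol with one measurement and a bounded number of visits.

The question about repeated measurements has two answers. Under Conditions A and B alone, simple pooling is rate optimal, so modelling the correlation can improve only constants in the worst case. Under Condition C, a short increment of a trajectory typically has small variance, and Protocol 4 exploits this without any correlation model. With four visits each, $n$ subjects measured twice then give the accuracy of order $n^{4/3}$ subjects measured once.

CZL also considered comparing groups through areas under the growth curves. By (1), level $0$ of Protocol 4 uses at most two visits and yields a bounded observation with mean exactly $\int_0^1G$. Under that schedule an ordinary two-sample test of means compares the areas, even if the groups have different onset distributions.

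The lower bounds in Theorem 2 use trajectories with one jump. The theorem therefore also gives the minimax rates for an incubation time distribution when both events are detected only at visits. Smooth trajectories may permit faster rates, and we have not determined these. Nor do we claim that the estimator of CZL attains any of the rates above.

## APPENDIX: THE PROOFS OF THEOREMS 1 AND 2 AND COROLLARY 1

### A·1. *Upper bounds*

Monotonicity of $G$ gives $\|G-\bar G_N\|_1\le1/N$.

*Protocol 1.* Let $A_s$ and $B_s$ be the means of $\hat A_s$ and $\hat B_s$. By independence of $T$ and $Y$,
$$B_s=s^{-1}Ee^{-sT}\ge e^{-s}/s,\qquad A_s=B_s\,\mu_s(G).$$
Put $\eta=\sum_{s\le N}(|\hat A_s-A_s|+|\hat B_s-B_s|)$, so that $E\eta\le Nn^{-1/2}$. The criterion is at most $\eta$ at $G$. Hence $B_s|\mu_s(\hat G)-\mu_s(G)|\le2\eta+n^{-1/2}$, and
$$E\max_{s\le N}|\mu_s(\hat G)-\mu_s(G)|\le3N^2e^Nn^{-1/2}.$$

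Let $S,\hat S\in[0,\infty]$ have distribution functions equal to $G,\hat G$ almost everywhere. Then $\mu_s(G)=Ee^{-sS}$, and Kantorovich duality gives
$$\|\hat G-G\|_1\le e\int_0^\infty e^{-u}|\hat G-G|\,du=e\sup_\varphi|E\varphi(e^{-\hat S})-E\varphi(e^{-S})|.$$
Here $\hat G$ is held fixed, and $\varphi$ ranges over 1-Lipschitz functions on $[-1,1]$ with $\varphi(0)=0$.

By Jackson's theorem, $\varphi$ is uniformly within $C/N$ of a polynomial of degree at most $N$. This polynomial is bounded by $C$, so its Chebyshev coefficients are bounded by $2C$. The absolute coefficients of the $s$th Chebyshev polynomial sum to at most $3^s$. The risk is therefore at most $C/N+CN^2(3e)^Nn^{-1/2}\le C/\log n$.

*Protocol 2.* Given $(T,Y,i)$, the event $L<T\le R$ has probability $i/(2N)$, and on this event $R-T$ is uniform on $[0,i/N)$. Thus $E\hat\Gamma_i=\int_0^{i/N}G$ and $\operatorname{var}\hat\Gamma_i\le4N/n$. The risk is at most $1/N+4(N^3/n)^{1/2}\le Cn^{-1/5}$.

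*Protocol 3.* There are at most $2k+m\le K$ visits, and $k\asymp K$, $m\asymp M$. By (1), $E\hat G=\bar G_N$. Since $m\le k$,
$$\operatorname{var}\hat G(u)\le\frac1{npq}\le\frac1n\Big(1+\frac Nm+\frac{N^2}{km}\Big).$$
The risk is at most $1/N+n^{-1/2}+\{N/(nm)\}^{1/2}+N(nkm)^{-1/2}$. The choice of $N$ gives the stated order.

*Protocol 4.* There are at most $2k+2m\le K$ visits and $2m\le M$ measurements, and again $k\asymp K$, $m\asymp M$. By (1), $E\hat d_0=\int_0^1G$, and the increment with index $(j,i)$ has mean
$$d_{ji}=h_j^{-1}\int G\chi_{ji}.$$
Hence $E\hat G$ is the Haar expansion of $\bar G_{2^{j_*}}$.

Under Condition C the increment lies in $[0,1]$, so its second moment is at most $d_{ji}$. Thus $\operatorname{var}\hat d_{ji}\le d_{ji}/(n\omega_jp_jq_j)$. Monotonicity gives $\sum_id_{ji}\le1$, and $m\le k$ gives $h_j/(p_jq_j)\le v_j$. The $\chi_{ji}$ are orthogonal, with squared norm $2h_j$, so
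$$E\|\hat G-E\hat G\|_2^2\le\sum_{j=0}^{j_*}\frac{v_j}{n\omega_j}=\frac1n\Big(\sum_{j=0}^{j_*}v_j^{1/2}\Big)^2\le\frac Cn\Big\{1+\frac{(j_*+1)^2}{m}+\frac{2^{j_*}}{km}\Big\}.$$
Take square roots, add the bias $2^{-j_*}$, and use $j_*+1\le C\log n$. This gives the upper bound in Theorem 2.

### A·2. *A lower bound for adaptive protocols*

Let $G_*(u)=1/4+\min(u,1)/2$. For $\theta\in\{-1,1\}^N$ put $G_\theta=G_*+\sum_{\ell=1}^N\theta_\ell\psi_\ell$. The $\psi_\ell$ will be Lipschitz, vanish outside $(0,1)$, and satisfy $\sum_\ell|\psi_\ell'|\le1/4$. Then $G_\theta$ takes values in $[1/4,3/4]$, and its slope on $(0,1)$ lies in $[1/4,3/4]$. Write $\theta^\ell$ for $\theta$ with its $\ell$th sign reversed.

We use two families, each with a known onset density $f$.

* In the *jump family*, $Y(u)=1\{S\le u\}$ is recorded exactly. Here $S\in[0,\infty]$ is independent of $T$ and $P(S\le u)=G_\theta(u)$. Conditions A–C hold.
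* In the *noisy family*, $Y=G_\theta$, and recorded sizes are conditionally independent Bernoulli variables. Conditions A and B hold.

A *schedule* is a deterministic adaptive rule for one subject with at most $K$ visits and $M$ measurements. It has finitely many possible records $r$, each listing times and outcomes. Let $q_\theta(r)$ be the probability of those outcomes at those times, and define
$$D_\ell=\sum_rq_\theta(r)\log\{q_\theta(r)/q_{\theta^\ell}(r)\}.$$

**LEMMA 1.** *Suppose the $\psi_\ell$ are orthogonal. Put $b^2=\sum_\ell\|\psi_\ell\|_2^2$ and $\lambda_\ell=\|\psi_\ell\|_2^2/b^2$, and suppose $\sum_\ell\psi_\ell^2\le C_0b^2$ pointwise. If $n\sum_\ell\lambda_\ell D_\ell\le1/2$ for every $\theta$ and every schedule, then for every protocol and estimator*
$$\max_\theta E_\theta\|\hat G-G_\theta\|_1\ge b/(14C_0).$$

*Proof.* Let $P_\theta$ be the law of the seed and the records $r_1,\dots,r_n$. Given the seed, any outcome compatible with the protocol has probability $\prod_iq_\theta(r_i)$. The Kullback–Leibler divergence is therefore
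$$\mathrm{KL}(P_\theta,P_{\theta^\ell})=\sum_iE_\theta\log\{q_\theta(r_i)/q_{\theta^\ell}(r_i)\}.$$
Condition on the seed and on all latent variables of the subjects other than $i$, including those that generate their errors. The protocol then treats subject $i$ by a schedule that does not depend on $\ell$, and the $i$th term has conditional mean $D_\ell$ for that schedule. Hence $\sum_\ell\lambda_\ell\mathrm{KL}(P_\theta,P_{\theta^\ell})\le1/2$.

Draw $\theta$ uniformly, and let $\theta'$ be an independent draw from its posterior given the data. Any guess of $\theta_\ell$ errs with probability at least $\{1-E\,\mathrm{TV}(P_\theta,P_{\theta^\ell})\}/2$, where TV is total variation. The inequalities of Pinsker and Jensen give $\sum_\ell\lambda_\ell P(\theta'_\ell\ne\theta_\ell)\ge1/4$.

Put $Q=G_\theta-G_{\theta'}$. Orthogonality gives $E\|Q\|_2^2\ge b^2$. Both $\theta$ and $\theta'$ are marginally uniform, so the fourth-moment bound for random signs gives $E\|Q\|_4^4\le48C_0^2b^4$. By Hölder's inequality,
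$$E\|Q\|_1\ge(E\|Q\|_2^2)^{3/2}(E\|Q\|_4^4)^{-1/2}\ge b/(7C_0).$$
Finally, $E\|Q\|_1\le2E\|\hat G-G_\theta\|_1$, because $\theta$ and $\theta'$ have the same law given the data. ∎

In §§A·3 and A·4 the $\psi_\ell$ are local bumps. Fix a nonzero continuously differentiable function $\psi$, supported in $[0,1]$ and orthogonal to all polynomials of degree at most two, with $|\psi'|\le1/4$. Let $h=1/(3N)$ and
$$\psi_\ell(u)=h\,\psi\{(u-1/3)/h-\ell+1\}.$$
Then $\psi_\ell$ vanishes outside the open cell $U_\ell=(1/3+(\ell-1)h,\ 1/3+\ell h)$. Moreover $b\asymp h$, $\lambda_\ell=3h$, and $C_0$ is a constant. Lemma 1 becomes:
$$\text{if }\ nh\sum_\ell D_\ell\le1/6\ \text{ for all }\theta\text{ and all schedules, the risk is at least }ch. \tag{A1}$$

### A·3. *Measurements with error, or a single measurement*

Take the noisy family with $f\equiv1$. Append $\lceil KT\rceil$ to each record. This can only help the estimator, and the proof of Lemma 1 is unchanged.

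Fix a schedule. Its visit times along the all-negative branch, together with the grid $i/K$, cut $(0,1]$ into at most $2K$ intervals $I$. Each has $|I|\le1/K\le1/M$. The record reveals which $I$ contains $T$, and this index has a law free of $\theta$.

Given $I$ and earlier measurements $y_i$ at times $x_i$ $(i<j)$, the density of $T$ on $I$ is proportional to
$$w(t)=\prod_{i<j}G_\theta(x_i-t)^{y_i}\{1-G_\theta(x_i-t)\}^{1-y_i}.$$
All $x_i\ge\sup I$, so $\log w$ is $3M$-Lipschitz on $I$. The density is therefore at most $e^3/|I|$. The same holds if $G_\theta$ is replaced by $G^s=(1-s)G_\theta+sG_{\theta^\ell}$, $0\le s\le1$.

Let $p^s=E^sG^s(x_j-T)$ be the resulting conditional probability that the $j$th measurement equals one. Differentiation gives
$$\frac{dp^s}{ds}=E^s\{\partial_sG^s(x_j-T)\}+\operatorname{cov}^s\{G^s(x_j-T),\,\partial_s\log w(T)\}.$$
Here $|\partial_sG^s|=2|\psi_\ell|$ and $|\partial_s\log w(t)|\le8\sum_{i<j}|\psi_\ell(x_i-t)|$. The function $G^s(x_j-\cdot)$ varies by at most $|I|$ on $I$. With $\alpha_\ell(x)=|I|^{-1}\int_I|\psi_\ell(x-t)|\,dt$, it follows that
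$$|p^1-p^0|\le C\alpha_\ell(x_j)+C|I|\sum_{i<j}\alpha_\ell(x_i).$$

The bumps have disjoint supports, so $\sum_\ell\alpha_\ell(x)\le h$ and $\max_\ell\alpha_\ell(x)\le h\min(1,h/|I|)$. By Minkowski's inequality and $M|I|\le1$, the sum over $\ell$ of $(p^1-p^0)^2$ is at most $Ch^2\min(1,h/|I|)$. Since $p^s\in[1/4,3/4]$, the Bernoulli divergence is at most $C(p^1-p^0)^2$. The chain rule over at most $M$ measurements now gives
$$\sum_\ell D_\ell\le CM\sum_I|I|\,h^2\min(1,h/|I|)\le CMh^2\min(1,Kh).$$
We may thus apply (A1) with $h\asymp(nKM)^{-1/4}$ or with $h\asymp(nM)^{-1/3}$, and
$$\mathcal R(n,K,M)\ge c\{(nKM)^{-1/4}+(nM)^{-1/3}\}. \tag{A2}$$
When $M=1$, the noisy and jump families give the same law to the data. Hence (A2) also holds for $\mathcal R^*(n,K,1)$.

### A·4. *Exact measurements*

Take the jump family and put $X=T+S$. A measurement at time $x$ reveals whether $X\le x$. Every record is therefore a rectangle
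$$\{T\in I,\ X\in J\},\qquad I=(t_1,t_2]\subset(0,1],\quad J=(x_1,x_2].$$
Endpoints of $I$ other than $0$ and $1$ are visit times. Finite endpoints of $J$ are measurement times, and they are at least $t_2$.

A schedule has at most $K+1$ intervals $I$. For each of them it has at most $M+1$ intervals $J$, because the measured values are zeros followed by ones.

Since $q_\theta\le3q_{\theta^\ell}$, bounding the divergence by the chi-squared distance gives
$$D_\ell\le12\sum_r\frac{\Delta_\ell(r)^2}{q_\theta(r)},\qquad\Delta_\ell(r)=\int_If(t)\{\psi_\ell(x_2-t)-\psi_\ell(x_1-t)\}\,dt, \tag{A3}$$
where $\psi_\ell(\pm\infty)=0$.

Call a record *active* if one of its four corner values $x_i-t_j$ lies in $(1/3,2/3)$. Put $\bar f=\sup_If$ and $\phi(a)=\min(a,h^2/a)\le h$.

**LEMMA 2.** *Let $f\equiv1$ or $f(t)=6t(1-t)$ on $(0,1]$. An inactive record has $\Delta_\ell=0$ for all $\ell$. An active record has $\Delta_\ell\ne0$ for at most four $\ell$, has probability $q_\theta(r)\ge c\bar f|I|\min(|J|,1)$, and satisfies*
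$$\sum_\ell\Delta_\ell(r)^2/q_\theta(r)\le C\,\bar f\,\phi(|I|)\,\phi\{\min(|J|,1)\}. \tag{A4}$$

*Proof.* If neither $x-t_1$ nor $x-t_2$ lies in $U_\ell$, then $x-U_\ell$ is contained in $I$ or disjoint from it. In both cases $\int_If(t)\psi_\ell(x-t)\,dt=0$, by the vanishing moments of $\psi$. So $\Delta_\ell\ne0$ only if $U_\ell$ contains a corner value.

The difference in braces in (A3) is at most $\min(|J|,h)$ in absolute value and vanishes outside a set of length $2h$. Hence
$$|\Delta_\ell|\le2\bar f\min(|I|,h)\min(|J|,h).$$

At a corner with value in $(1/3,2/3)$, take the subrectangle with sides $|I|/6$ and $\min(|J|,1/6)$. Inside it $0<x-t<1$, so the density of $(T,X)$ is at least $f(t)/4$. By equivalence of norms on quadratic polynomials, the integral of $f$ over either end sixth of $I$ is at least $c\bar f|I|$. This proves the bound on $q_\theta(r)$, and (A4) follows. ∎

*Any number of visits.* Take $f\equiv1$. Each record contributes at most $Ch^2$ to (A4), so $\sum_\ell D_\ell\le CKMh^2$. By (A1),
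$$\mathcal R^*(n,K,M)\ge c(nKM)^{-1/3}. \tag{A5}$$

*Three visits.* Take $f(t)=6t(1-t)$. Call $I$ *short* if $|I|<1/6$ and $0<t_1<t_2<1$, and call $J$ *short* if $|J|<1/6$.

If $I$ is not short, then $|I|\ge1/6$ or $\bar f\le6|I|$, and in both cases $\bar f\phi(|I|)\le Ch^2$. If $J$ is not short, then $\phi\{\min(|J|,1)\}\le6h^2$.

If both are short, then $t_1<t_2\le x_1<x_2$ are all visit times. With three visits this forces $t_2=x_1$. All corner values are then below $1/3$, so the record is inactive. Thus every record contributes at most $Ch^3$, and (A1) gives
$$\mathcal R^*(n,3,M)\ge cn^{-1/4}. \tag{A6}$$

*Two visits.* Keep the same $f$. If $I$ is short, the only possible finite endpoint of $J$ is $t_2$, so the record is inactive. If neither interval is short, (A4) is at most $Ch^4$.

Suppose that $J$ is short and the record is active. Both visits were measurements, so $I=(0,\min(x_1,1)]$. Activity forces $x_2>1/3$ and hence $x_1>1/6$. Lemma 2 then gives $q_\theta(r)\ge c|J|$. For $x\in J$ and $t\ge x_1$ we have $\psi_\ell'(x-t)=0$, so the integral over $I$ may be extended to $(0,1]$. Integrating by parts with $f(0)=f(1)=0$,
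$$|\Delta_\ell|=\Big|\int_J\int_0^1f(t)\psi_\ell'(x-t)\,dt\,dx\Big|=\Big|\int_J\int_0^1f'(t)\psi_\ell(x-t)\,dt\,dx\Big|\le Ch^2|J|.$$
This record also contributes at most $Ch^4$. By (A1),
$$\mathcal R^*(n,2,M)\ge cn^{-1/5}. \tag{A7}$$

*Proof of Corollary 1.* Take $f\equiv1$. Each schedule induced by the protocol has fewer than $1/\mu_0$ intervals $I$, each with $\phi(|I|)\le h^2/\mu_0$. Each $I$ carries at most two records, and these have $|J|=\infty$. Thus $\sum_\ell D_\ell\le Ch^4/\mu_0^2$. The proof of Lemma 1 involves only the induced schedules, so (A1) applies with $h\asymp(\mu_0^2/n)^{1/5}$. ∎

### A·5. *The terms of nearly parametric order*

Take the jump family with $f\equiv1$. Now let $\psi_\ell(u)=\delta\ell^{-1/2}\sin(\pi\ell u)$ on $[0,1]$, where $\pi\delta N^{3/2}\le1/4$. With $H_N=\sum_{\ell\le N}1/\ell$, we have $b^2=\delta^2H_N/2$, $\lambda_\ell=1/(\ell H_N)$ and $C_0=2$.

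First let $N=1$ and $\delta=cn^{-1/2}$. Even if $(T,S)$ is observed, $D_1\le C\delta^2$. Lemma 1 gives
$$\mathcal R^*(n,K,M)\ge cn^{-1/2}. \tag{A8}$$

For general $N$, the bound (A3) still holds. For a record $I\times J$ put $g(s)=P(T\in I,\ T+s\in J)$. Then $\Delta_\ell=\int_0^1\psi_\ell'g$, while $g\le|I|$ and $\int_0^1g\le4q_\theta(r)$. Bessel's inequality for the cosines gives
$$\sum_\ell\Delta_\ell^2/\ell\le C\delta^2\int_0^1g^2\le C\delta^2|I|\,q_\theta(r).$$
Each $I$ carries at most $M+1$ records, so $\sum_\ell\lambda_\ell D_\ell\le C\delta^2M/H_N$.

Take $N=\lceil n^{1/4}\rceil$ and $\delta^2=cH_N/(nM)$. For small enough $c$, both the constraint on $\delta$ and the hypothesis of Lemma 1 hold for all $n\ge2$. Therefore
$$\mathcal R^*(n,K,M)\ge c(nM)^{-1/2}\log n. \tag{A9}$$

### A·6. *One visit*

Let $N=\lceil\log_2n\rceil$ and $\delta=1/(2N)$. Define coefficients $a_i$ by
$$a(z)=\sum_{i=0}^{2N-1}a_iz^i=\Big(\frac{1+z}2\Big)^N\sum_{i<N}z^i.$$
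They lie in $[0,1]$ and sum to $N$. Let $\tau$ be the tent function on $[0,\delta]$ with slopes $\pm1/4$, and put
$$\Psi(u)=\sum_i(-1)^ia_i\,\tau(u-i\delta).$$
Then $\|\Psi\|_1=1/(64N)$.

Consider the jump family with $G_\pm=G_*\pm\Psi$ and $T=U+\delta B$. Here $U$ is uniform on $(0,1/2]$, and $B$ is an independent binomial variable with parameters $N$ and $1/2$. Averaging over $B$ gives $E\Psi(x-T)=E\sum_i\beta_i\tau(x-U-i\delta)$, where
$$\sum_i\beta_iz^i=a(-z)\Big(\frac{1+z}2\Big)^N=\Big(\frac{1-z^2}4\Big)^N\sum_{i<N}(-z)^i.$$
The absolute coefficients of the first factor on the right sum to $2^{-N}$, so $|\beta_i|\le2^{-N}$. The tents have disjoint interiors and height $\delta/8$. Hence $|E\Psi(x-T)|\le2^{-N}\delta/8$ for every $x$.

The two laws of the outcome of a visit, including the size, thus differ by at most $2^{-N}\delta/4$ in total variation, whatever the visit time. Each subject is visited at most once. Coupling the visits one after another bounds the total variation between the full data laws by $n2^{-N}\delta/4\le1/8$. Le Cam's two-point inequality gives
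$$\mathcal R^*(n,1,1)\ge c\|\Psi\|_1\ge c/\log n. \tag{A10}$$

### A·7. *Completion of the proofs*

By definition $\mathcal R^*\le\mathcal R$, and §A·1 supplies all the upper bounds.

For Theorem 1, the lower bounds are (A10) when $K=1$, (A7) when $K=2$, and (A2) with (A8) when $K\ge3$.

For Theorem 2, the lower bounds for $K=1,2,3$ are (A10), (A7) and (A6). For $K\ge4$ and $M=1$, the lower bound is (A2), which holds for $\mathcal R^*$ in that case. For $K\ge4$ and $M\ge2$, it follows from (A5), (A8) and (A9). ∎

## REFERENCES

ACHARYA, J., CANONNE, C. L., SUN, Z. & TYAGI, H. (2020). Unified lower bounds for interactive high-dimensional estimation under information constraints. arXiv:2010.06562.

BIRGÉ, L. (1999). Interval censoring: a nonasymptotic point of view. *Mathematical Methods of Statistics* **8**, 285–298.

CAI, T. T. & YUAN, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Annals of Statistics* **39**, 2330–2355.

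CHENG, G., ZHANG, Y. & LU, L. (2013). A nonparametric least-squares estimation method for tumor growth function with interval-censored observation. Technical report, Department of Biostatistics, University of Iowa.

DE GRUTTOLA, V. & LAGAKOS, S. W. (1989). Analysis of doubly-censored survival data, with application to AIDS. *Biometrics* **45**, 1–11.

GILES, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research* **56**, 607–617.

GROENEBOOM, P. (2023). Estimation of the incubation time distribution in the singly and doubly interval censored model. arXiv:2310.04225.

GROENEBOOM, P. & KETELAARS, T. (2011). Estimators for the interval censoring problem. *Electronic Journal of Statistics* **5**, 1797–1845.

GROENEBOOM, P. & WELLNER, J. A. (1992). *Information Bounds and Nonparametric Maximum Likelihood Estimation*. Basel: Birkhäuser.

GUNDERSEN, H. J. G. & JENSEN, E. B. (1987). The efficiency of systematic sampling in stereology and its prediction. *Journal of Microscopy* **147**, 229–263.

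KONG, W. & VALIANT, G. (2017). Spectrum estimation from samples. *Annals of Statistics* **45**, 2218–2247.

LIU, Y., CHANG, X. & HU, Q. (2026). Sharp critical rates for locally private distribution estimation. arXiv:2611.01289.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

VAN DER LAAN, M. J., BICKEL, P. J. & JEWELL, N. P. (1997). Singly and doubly censored current status data: estimation, asymptotics and regression. *Scandinavian Journal of Statistics* **24**, 289–307.

ZHANG, Y., CHENG, G. & TU, W. (2016). Robust nonparametric estimation of monotone regression functions with interval-censored observations. *Biometrics* **72**, 720–730.
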